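\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sd}{\mathbin{\vartriangle}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\bf Between the two critical radii of the $L^1$TV functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two radii are attached to the $L^1$TV functional
$F(u)=\int|\nabla u|+\lambda\int|u-f|$ on $\R^n$. The radius
$\frac{n-1}{\lambda}$ comes from the curvature bound for minimizers, and
$\frac n\lambda$ is the size at which a ball contained in the data is sure to
survive. We show that a ball of intermediate radius survives if it can be moved
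inside the data through a distance that we compute exactly, and that a ball of
radius $\frac{n-1}{\lambda}$ survives if it can be moved around an obstacle. We
then solve the minimization problem explicitly, in every dimension and without
convexity, for all piecewise constant images whose edges have reach at least
$\frac{n-1}{\lambda}$: erase each edge whose area exceeds $\lambda$ times the
volume it encloses, and leave the others in place. The bound on the reach is
sharp. The proofs rest on one comparison inequality, which also extends Chen's
rolling disk criterion for Cheeger sets from the plane to $\R^n$.
\end{abstract}

\section{Introduction}

A denoising method is easier to use when one can tell from the image which
features it will keep. We consider this problem for the $L^1$TV functional
\begin{equation}\label{eq:F}
F(u)=\int_{\R^n}|\nabla u|+\lambda\int_{\R^n}|u-f|\,dx,\qquad u\in BV(\R^n),
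\end{equation}
where $f$ is the input image, $\lambda>0$ and $n\ge2$. Chan and
Esedo\={g}lu~\cite{CE} showed that it can be minimized one level set at a time.
For the input $f=\chi_\Omega$ this leads to the energy
\begin{equation}\label{eq:E}
E(\Sigma)=E_\Omega(\Sigma)=\Per(\Sigma)+\lambda|\Sigma\sd\Omega| ,
\end{equation}
whose minimum is the flat norm of $\partial\Omega$ at scale
$\lambda$~\cite{MV}.

Allard~\cite{A1} proved that the mean curvature of a minimizer, by which we
always mean the sum of its principal curvatures, is bounded by $\lambda$.
Vixie~\cite{V} proved that a ball of radius $n/\lambda$ lying in $\Omega$ can be
added to any minimizer without raising the energy. He also pointed out that the
two theorems single out different spheres, with radii
\[
\rho\equiv\frac{n-1}{\lambda}\qquad\text{and}\qquad R\equiv\frac n\lambda .
\]
His radius cannot be lowered, because an isolated ball of radius less than $R$
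is erased. A ball inside a shape, however, usually has room to move. We ask how
much movement makes up for a missing amount of radius.

The answer is that a finite amount suffices exactly when the radius exceeds
$\rho$, and we find that amount. The same method gives the minimizer
of~\eqref{eq:F} in closed form whenever a ball of radius $\rho$ fits on both
sides of every edge of $f$. Exact solutions were known for convex shapes and for
special configurations~\cite{A2,DAG}, and Vixie's theorem shows that nothing
changes when a ball of radius $R$ fits on both sides.

Section~\ref{sec:results} states the results. Section~\ref{sec:tracks} proves
the comparison inequality, Theorem~\ref{th:key}, which concerns only perimeter
and volume. Section~\ref{sec:proofs} applies it to the $L^1$TV functional.
Section~\ref{sec:sharp} shows that the constants are sharp, and
Section~\ref{sec:deform} allows the ball to change shape as it moves. Earlier
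work, in particular on Cheeger sets, is discussed in Section~\ref{sec:disc}.

\section{Main Results}\label{sec:results}

Roughly, we prove two things.
\begin{enumerate}
\item[(1)] If a ball of radius at least $\rho$ moves inside $\Omega$, then a
minimizer either can be enlarged to contain the whole region swept out, or meets
that region in less than the volume of one ball. The first alternative holds if
the ball goes around an obstacle, or has radius greater than $\rho$ and travels
far enough.
\item[(2)] If the edges of an image have reach at least $\rho$, then each edge
is kept or erased as a whole, independently of the others.
\end{enumerate}
Balls are open, and $\alpha_k$ is the volume of the unit ball of $\R^k$.

\begin{defin}
For $A\subset\R^n$ put $A_r=\bigcup_{a\in A}B_r(a)$. An \emph{$r$-track} is a
set $A_r$ with $A$ nonempty, bounded and connected.
\end{defin}

No regularity is required of $A$. An $r$-track is also an $s$-track for $s<r$,
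since $A_r=(A_{r-s})_s$.

\begin{thm}\label{th:move}
Let $\Omega\subset\R^n$ be bounded and measurable, and let $\Sigma$ be any
minimizer of~\eqref{eq:E}. Let $r\ge\rho$ and let $T=A_r$ be an $r$-track
contained in $\Omega$. Then $\Sigma\cup T$ is a minimizer in each of the
following cases:
\begin{enumerate}
\item[(a)] $|\Sigma\cap T|\ge|B_r|$;
\item[(b)] $\Per(T)\le\lambda|T|$;
\item[(c)] $r>\rho$ and
$\displaystyle \diam A\ge \ell(r)\equiv
\frac{\alpha_n}{\alpha_{n-1}}\;r\;\frac{R-r}{r-\rho}$;
\item[(d)] $A$ contains a loop that has infinite order in $\pi_1(T)$.
\end{enumerate}
The same holds with $\Omega^c$ and $\Sigma^c$ in the hypotheses in place of
$\Omega$ and $\Sigma$. The new minimizer is then $\Sigma\setminus T$.
\end{thm}

\begin{rem}
Since $\ell(R)=0$, case (c) contains Vixie's theorem. Case (d) applies, for
example, when the centers wind around a part of $\Omega^c$ in the plane, or link
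a closed curve in $\Omega^c$ in $\R^3$.
\end{rem}

For the second result let $M\subset\R^n$ be a compact $C^1$ hypersurface without
boundary. It has \emph{reach at least $r$} if every point at distance less than
$r$ from $M$ has a unique nearest point on $M$. Equivalently, at each point of
$M$ both tangent balls of radius $r$ miss $M$~\cite{Fed}. We call the components
$M_1,\dots,M_m$ of $M$ its \emph{edges}, and write $D_i$ for the bounded open
set enclosed by $M_i$. The sets $D_i$ may be nested. Every compactly supported
function that is locally constant off $M$ is a linear combination of the
$\chi_{D_i}$. We call $D_i$ \emph{small} if
\[
\Per(D_i)>\lambda|D_i| .
\]

\begin{thm}\label{th:exact}
Suppose that $M$ has reach at least $r\ge\rho$, and let
$f=\sum_ic_i\chi_{D_i}$ with $c_i\in\R$. Then
\[
u=\sum_{D_i\text{ not small}}c_i\chi_{D_i}
\]
minimizes~\eqref{eq:F}, and
\begin{equation}\label{eq:value}
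\min F=\sum_{i=1}^m|c_i|\min\{\Per(D_i),\ \lambda|D_i|\}.
\end{equation}
More precisely, every $v\in BV(\R^n)$ satisfies
\begin{equation}\label{eq:stable}
F(v)-F(u)\ge\theta\int|v-u|\,dx,\qquad
\theta=\min\Big\{\lambda-\frac{n-1}{r},\
\min_i\Big|\lambda-\frac{\Per(D_i)}{|D_i|}\Big|\Big\}.
\end{equation}
A small $D_i$ contains no edge. If its boundary is smooth, its closure is
diffeomorphic to a closed ball.
\end{thm}

\begin{rem}
If $\theta>0$, then $u$ is the only minimizer, and it is stable under noise.
Indeed, let $v$ be a minimizer for another input $g\in L^1$. The two functionals
differ by at most $\lambda\|f-g\|_{L^1}$, so~\eqref{eq:stable} gives
$\|v-u\|_{L^1}\le\frac{2\lambda}{\theta}\|f-g\|_{L^1}$.
\end{rem}

\begin{rem}
The distance $\ell(r)$ is optimal for every $r\in(\rho,R)$. For every $r<\rho$,
no distance is enough, a loop is not enough, and Theorem~\ref{th:exact} fails.
See Section~\ref{sec:sharp}.
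\end{rem}

\section{Perimeter of Tracks}\label{sec:tracks}

We use the standard facts about sets of finite perimeter~\cite{Mag}: lower
semicontinuity, the Gauss--Green and coarea formulas, the isoperimetric
inequality, and
\begin{equation}\label{eq:sub}
\Per(G\cup S)+\Per(G\cap S)\le\Per(G)+\Per(S).
\end{equation}
For bounded $G$ and $s>0$ put
\[
J_s(G)=\Per(G)-\frac{n-1}{s}\,|G| .
\]
Then~\eqref{eq:sub} also holds with $J_s$ in place of $\Per$.

\begin{lem}\label{lem:step}
Let $B_s\subset B_r$ be concentric balls, and let $G\supset B_s$ be a bounded
set of finite perimeter. Then $J_s(G\cup B_r)\le J_s(G)$.
\end{lem}

\begin{proof}
Center the balls at $0$. Take a smooth vector field $z$ with $|z|\le1$ and
$z=x/|x|$ for $|x|\ge s$. By Gauss--Green,
$\Per(B_r)=\int_{B_r}\operatorname{div}z$ and
$\Per(G\cap B_r)\ge\int_{G\cap B_r}\operatorname{div}z$. Hence
\[
\Per(B_r)-\Per(G\cap B_r)\le\int_{B_r\setminus G}\frac{n-1}{|x|}\,dx
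\le\frac{n-1}{s}|B_r\setminus G| .
\]
Now apply~\eqref{eq:sub}.
\end{proof}

Let $0<\epsilon<r$. An \emph{$\epsilon$-chain} is a sequence $a_0,\dots,a_N$
with $|a_{i+1}-a_i|\le\epsilon$. Put $T_j=B_r(a_0)\cup\dots\cup B_r(a_j)$. Since
$B_r(a_i)\supset B_{r-\epsilon}(a_{i+1})$, repeated use of Lemma~\ref{lem:step}
gives
\begin{equation}\label{eq:roll}
J_{r-\epsilon}(G\cup T_j)\le J_{r-\epsilon}(G)
\qquad\text{for all $j$, provided } G\supset T_0 .
\end{equation}
This is an $n$-dimensional form of the rolling ball lemma of Leonardi and
Pratelli~\cite[Lemma 2.12]{LP}. It requires $G$ to contain one of the balls. The
next theorem says that it is enough to contain the \emph{volume} of one ball,
distributed in any way.

\begin{thm}\label{th:key}
Let $T$ be an $r$-track and let $S$ be a set of finite perimeter with
$|S\cap T|\ge|B_r|$. Then
\begin{equation}\label{eq:key}
\Per(S\cup T)\le\Per(S)+\frac{n-1}{r}\,|T\setminus S| .
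\end{equation}
\end{thm}

\begin{proof}
Suppose first that $S\subset T=A_r$, so that the claim is $J_r(T)\le J_r(S)$.
Since $A$ is connected, any two of its points are joined by an $\epsilon$-chain
in $A$. Since $A$ is bounded, there is therefore an $\epsilon$-chain
$a_0,\dots,a_N$ in $A$ that passes within $\epsilon$ of every point of $A$. Then
$A_{r-\epsilon}\subset T_N\subset T$, so $|T\setminus T_N|\to0$ as
$\epsilon\to0$.

We stop the ball when it has swept up the volume $|B_r|$ of $S$. The numbers
$v_j=|S\cap T_j|$ satisfy
\[
v_0\le|B_r|,\qquad v_N\ge|B_r|-|T\setminus T_N|,\qquad
0\le v_{j+1}-v_j\le|B_r|-|B_{r-\epsilon}| .
\]
Let $j$ be the last index with $v_j\le|B_r|$. Then $v_j\to|B_r|$ as
$\epsilon\to0$. Write $J=J_{r-\epsilon}$. The isoperimetric inequality gives
\[
J(S\cap T_j)\ge J(B_r)-o(1),
\]
while~\eqref{eq:roll} with $G=T_0$ gives $J(T_j)\le J(B_r)$.
By~\eqref{eq:sub},
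\[
J(S\cup T_j)\le J(S)+J(T_j)-J(S\cap T_j)\le J(S)+o(1).
\]
The set $S\cup T_j$ contains $T_0$. So~\eqref{eq:roll} applies to it and yields
$J(S\cup T_N)\le J(S)+o(1)$. Letting $\epsilon\to0$ and using lower
semicontinuity, we obtain $J_r(T)\le J_r(S)$.

Taking for $S$ one of the balls shows that $T$ has finite perimeter. For general
$S$, inequality~\eqref{eq:sub} and the case just proved give
\[
\Per(S\cup T)-\Per(S)\le\Per(T)-\Per(S\cap T)\le\frac{n-1}{r}|T\setminus S| .
\qedhere
\]
\end{proof}

The choice $S=B_r(a)$ with $a\in A$ gives the bound
\begin{equation}\label{eq:per}
\Per(T)\le\frac{n-1}{r}|T|+\alpha_nr^{n-1},
\end{equation}
which for convex $T$ is the inequality of Chernov, Drach and
Tatarko~\cite{CDT}. With its help we can remove the condition on the volume.

\begin{cor}\label{cor:mu}
Let $T$ be an $r$-track and put
$\mu(T)=\max\big\{\frac{n-1}{r},\frac{\Per(T)}{|T|}\big\}$. Every $G\subset T$
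of finite perimeter satisfies
\begin{equation}\label{eq:mu}
\Per(T)-\Per(G)\le\mu(T)\,|T\setminus G| .
\end{equation}
In particular, if $r\ge(n-1)|T|/\Per(T)$, then $T$ is its own Cheeger set:
\begin{equation}\label{eq:chen}
\Per(G)\ge\frac{\Per(T)}{|T|}\,|G|\qquad\text{for all }G\subset T .
\end{equation}
\end{cor}

\begin{proof}
If $|G|\ge|B_r|$, then~\eqref{eq:mu} follows from Theorem~\ref{th:key}. If
$|G|<|B_r|$, the isoperimetric inequality gives $\Per(G)\ge\frac nr|G|$.
By~\eqref{eq:per} and $|T|\ge\alpha_nr^n$ we have $\mu(T)\le\frac nr$. So
$\Per(G)\ge\mu(T)|G|$, and we subtract this from $\Per(T)\le\mu(T)|T|$. Under
the last hypothesis $\mu(T)=\Per(T)/|T|$, and~\eqref{eq:mu}
becomes~\eqref{eq:chen}.
\end{proof}

For a tube around a segment, the last term of~\eqref{eq:per} comes from the two
ends. A track that goes around an obstacle does not need this term.

\begin{lem}\label{lem:loop}
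Let $T=A_r$ be an $r$-track. If $A$ contains a loop of infinite order in
$\pi_1(T)$, then $J_r(T)\le0$.
\end{lem}

\begin{proof}
Let $\gamma:\R\to A$ be the loop, with period $1$ and image $\Gamma$. It
suffices to show that $J_s(\Gamma_s)\le0$ for every $s<r$. Lower semicontinuity
then gives $J_r(\Gamma_r)\le0$, and Theorem~\ref{th:key} gives
$J_r(T)\le J_r(\Gamma_r)$. So suppose that $J_s(\Gamma_s)>0$ for some $s<r$.
By~\eqref{eq:chen}, applied to the $s$-track $\Gamma_s$,
\begin{equation}\label{eq:pos}
J_s(G)\ge0\qquad\text{for all }G\subset\Gamma_s .
\end{equation}

Let $p:\tilde T\to T$ be the universal cover, with the pulled back Euclidean
metric, and let $\tilde\gamma:\R\to\tilde T$ be a lift of $\gamma$. The ball
$B_r(\gamma(t))\subset T$ is simply connected, so its preimage is a disjoint
union of isometric copies of it. In the copy centered at $\tilde\gamma(t)$, let
$\tilde B(t)$ be the concentric ball of radius $s$. For a positive integer $k$,
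the set
\[
W=\bigcup_{0\le t\le k}\tilde B(t)
\]
is relatively compact in $\tilde T$.

Lemma~\ref{lem:step} holds in $\tilde T$ for the balls $\tilde B(t)$. Indeed,
\eqref{eq:sub} holds there, and the rest of the proof takes place in a Euclidean
neighborhood of the closed ball. If
$\gamma([t,t'])\subset B_\epsilon(\gamma(t))$, then $\tilde B(t)$ contains the
ball of radius $s-\epsilon$ concentric with $\tilde B(t')$.
Thus~\eqref{eq:roll}, with $s$ in place of $r$, holds along every sufficiently
fine partition of $[0,k]$. Refining the partition and letting $\epsilon\to0$, we
get
\[
J_s(W)\le J_s(B_s).
\]

Let $w(x)$ be the number of points of $W$ above $x$, with $w=0$ off $\Gamma_s$.
Then $\int w=|W|$. Also $\int|\nabla w|\le\Per(W)$, because a test field $X$
with $|X|\le1$ lifts to a field $\tilde X$ with
$\int w\operatorname{div}X=\int_W\operatorname{div}\tilde X\le\Per(W)$.

Since $\gamma$ has infinite order, the points $\tilde\gamma(t+i)$,
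$i=0,\dots,k-1$, are distinct for each $t\in[0,1]$. The balls $\tilde B(t+i)$
are therefore disjoint, and $w\ge k$ on $\Gamma_s$. The coarea formula
and~\eqref{eq:pos} now give
\[
J_s(B_s)\ge J_s(W)\ge\sum_{i\ge1}J_s(\{w\ge i\})\ge k\,J_s(\Gamma_s),
\]
which is false for large $k$.
\end{proof}

\section{Energy Comparisons: proofs of Theorems~\ref{th:move}
and~\ref{th:exact}}\label{sec:proofs}

In this section $\kappa=\frac{n-1}{r}$. The hypothesis $r\ge\rho$ says that
$\kappa\le\lambda$.

\begin{proof}[Proof of Theorem~\ref{th:move}]
Since $T\subset\Omega$,
\[
\Delta E\equiv E(\Sigma\cup T)-E(\Sigma)
=\Per(\Sigma\cup T)-\Per(\Sigma)-\lambda|T\setminus\Sigma| .
\]
We must show that $\Delta E\le0$. In case (a), Theorem~\ref{th:key} gives
$\Delta E\le(\kappa-\lambda)|T\setminus\Sigma|$. In case (b) we have
$\mu(T)\le\lambda$, and~\eqref{eq:sub} and~\eqref{eq:mu} give
\[
\Delta E\le\Per(T)-\Per(\Sigma\cap T)-\lambda|T\setminus\Sigma|
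\le(\mu(T)-\lambda)|T\setminus\Sigma| .
\]
Case (d) reduces to (b) by Lemma~\ref{lem:loop}.

For (c), take distinct points $a,b\in A$, if there are any. Every hyperplane
orthogonal to $b-a$ and lying between $a$ and $b$ meets the connected set $A$.
Its intersection with $T$ therefore contains an $(n-1)$-ball of radius $r$. In
addition, $T$ contains a half ball beyond $a$ and another beyond $b$. Hence, in
all cases,
\[
|T|\ge\alpha_nr^n+\alpha_{n-1}r^{n-1}\diam A .
\]
Together with~\eqref{eq:per} this gives
\begin{align}
\Per(T)-\lambda|T|&\le\alpha_nr^{n-1}-(\lambda-\kappa)|T|\notag\\
&\le\lambda r^{n-2}\big(\alpha_nr(R-r)-\alpha_{n-1}(r-\rho)\diam A\big).
\label{eq:dist}
\end{align}
So (c) also reduces to (b).

We did not use that $\Omega$ or $\Sigma$ has finite volume. The last assertion
therefore follows from $E_\Omega(\Sigma)=E_{\Omega^c}(\Sigma^c)$.
\end{proof}

For Theorem~\ref{th:exact} we need some facts about the components of
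$\R^n\setminus M$, which we call \emph{regions}. By the Jordan--Brouwer theorem
there is one unbounded region $U_0$ and, for each $i\ge1$, one region $U_i$
lying just inside $M_i$. Each edge borders exactly two regions. We have
$U_i=D_i$ if and only if $D_i$ contains no edge.

\begin{lem}\label{lem:regions}
Suppose that $M$ has reach at least $r$.
\begin{enumerate}
\item[(i)] Each bounded region is an $r$-track.
\item[(ii)] If $i\ge1$ and $U_i\ne D_i$, then $\Per(U_i)\le\kappa|U_i|$ and
$\Per(D_i)\le\kappa|D_i|$.
\item[(iii)] If $G\subset U_0$ has finite perimeter and
$|U_0\setminus G|<\infty$, then $\Per(U_0)-\Per(G)\le\kappa|U_0\setminus G|$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $U$ be a bounded region and $x\in U$. If $\dist(x,M)\ge r$, put
$a(x)=x$. Otherwise let $\pi(x)$ be the nearest point of $M$, which depends
continuously on $x$, and put
\[
a(x)=\pi(x)+r\,\frac{x-\pi(x)}{|x-\pi(x)|}.
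\]
We have $|a(x)-x|=(r-\dist(x,M))_+$, so $a$ is continuous on $U$. The ball
$B_r(a(x))$ contains $x$ and misses $M$, so it lies in $U$. Thus $U=A_r$ with
$A=a(U)$ connected.

(ii) The region $U_i$ lies just outside some edge $M_j$. Choose a point
$o\in D_j$ and a $2$-plane $\Pi$ through $o$. Put $d=\dist(\cdot,D_j)$ and let
$0<s<r$. In $\Pi$, the compact set $\{d\le s\}$ contains $o$ and lies in the
open set $\{d<r\}$. By the usual grid construction~\cite[Theorem 13.5]{Rud},
there is a closed polygon $\Gamma\subset\Pi\cap\{s<d<r\}$ with nonzero winding
number about $o$.

For $x\in\Gamma$, the ball $B_s(x)$ lies in the outer tangent ball of radius $r$
at the point of $M_j$ nearest to $x$. Hence $\Gamma_s\subset U_i$. Also
$|x-o|>s$, so $\Gamma_s$ misses the $(n-2)$-plane through $o$ orthogonal to
$\Pi$. It follows that $\Gamma$ has infinite order in $\pi_1(\Gamma_s)$. Since
$U_i$ is an $s$-track, Theorem~\ref{th:key} and Lemma~\ref{lem:loop} give
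$J_s(U_i)\le J_s(\Gamma_s)\le0$. Letting $s\to r$ we obtain
\[
\Per(D_i)\le\Per(U_i)\le\kappa|U_i|\le\kappa|D_i| .
\]

(iii) For large $L$ the hypersurface $M\cup\partial B_L$ has reach at least $r$.
By (i), $T=U_0\cap B_L$ is then an $r$-track, and $|G\cap T|\ge|B_r|$ when $L$
is large. Apply Theorem~\ref{th:key} with $S=G$, let $L\to\infty$, and use lower
semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
By Lemma~\ref{lem:regions}(ii), a small $D_i$ contains no edge. In particular
the small sets have disjoint closures, so $F(u)$ equals the right side
of~\eqref{eq:value}. It remains to prove~\eqref{eq:stable} and the last
assertion.

\medskip\noindent\emph{Step 1: binary images.}
Let $\Omega$ be a union of bounded regions that lies on exactly one side of each
edge. Let $\Sigma_0$ be the symmetric difference of $\Omega$ and the union of
the small $D_i$. We claim that
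\begin{equation}\label{eq:binary}
E(\Sigma)-E(\Sigma_0)\ge\theta\,|\Sigma\sd\Sigma_0|
\end{equation}
for every $\Sigma$ of finite energy.

Let $G_j=U_j\setminus(\Sigma\sd\Omega)$ be the part of $U_j$ on which $\Sigma$
agrees with $\Omega$. The regions inside $\Omega$ are at positive distance from
one another, and so are the regions outside $\Omega$. Therefore
\[
\sum_{j=0}^m\Per(G_j)=\Per(\Sigma\cap\Omega)+\Per\big((\Sigma\cup\Omega)^c\big)
\le\Per(\Sigma)+\Per(\Omega),
\]
while $\sum_j\Per(U_j)=2\Per(\Omega)$. Put $\mu_0=\kappa$, and $\mu_j=\mu(U_j)$
for $j\ge1$. By Corollary~\ref{cor:mu} and Lemma~\ref{lem:regions},
$\Per(U_j)-\Per(G_j)\le\mu_j|U_j\setminus G_j|$ for all $j$. Summing over $j$,
we find
\begin{equation}\label{eq:lower}
E(\Sigma)\ge\Per(\Omega)+\sum_{j=0}^m(\lambda-\mu_j)\,|U_j\setminus G_j| .
\end{equation}

By Lemma~\ref{lem:regions}(ii), either $\mu_j=\kappa$, or else $U_j=D_j$ and
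$\mu_j=\Per(D_j)/|D_j|$. So $|\lambda-\mu_j|\ge\theta$ for all $j$, and
$I=\{j:\mu_j>\lambda\}$ is exactly the set of indices of the small $D_j$.
Passing from $\Omega$ to $\Sigma_0$ removes the edges $M_j$, $j\in I$, so
\[
E(\Sigma_0)=\Per(\Omega)+\sum_{j\in I}(\lambda-\mu_j)|U_j| .
\]
Subtracting this from~\eqref{eq:lower} gives
\[
E(\Sigma)-E(\Sigma_0)\ge\sum_{j\notin I}(\lambda-\mu_j)|U_j\setminus G_j|
+\sum_{j\in I}(\mu_j-\lambda)|G_j| .
\]
The sets on the right partition $\Sigma\sd\Sigma_0$ up to a null set. This
proves~\eqref{eq:binary}.

\medskip\noindent\emph{Step 2: gray levels.}
As in~\cite{CE}, the coarea formula gives
\[
F(v)=\int_0^\infty\Big(E_{\{f>t\}}(\{v>t\})+E_{\{f<-t\}}(\{v<-t\})\Big)\,dt .
\]
Fix $t>0$ and let $M^t$ be the union of the edges across which $\chi_{\{f>t\}}$
jumps. It has reach at least $r$, so Step 1 applies to $M^t$ and
$\Omega=\{f>t\}$, up to null sets, with a constant at least $\theta$.

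Off the small sets, $u=f$. On a small $D_i$ the function $f$ is constant, and
$u$ takes the value that $f$ has just outside $M_i$. So $\{u>t\}$ differs from
$\{f>t\}$ exactly on the small $D_i$ with $M_i\subset M^t$. In other words,
$\{u>t\}$ is the set $\Sigma_0$ of Step 1. The same holds for the levels $-t$.
Integrating~\eqref{eq:binary} over all levels gives~\eqref{eq:stable}.

\medskip\noindent\emph{Step 3: small sets are balls.}
We count critical points of height functions, in the manner of Chern and
Lashof~\cite{CL}. Let $D$ be a small set with smooth boundary, and rescale so
that $\rho=1$ and $\lambda=n-1$. The principal curvatures $k_1,\dots,k_{n-1}$ of
$\partial D$, taken positive for a ball, lie in $[-1,1]$. The open inner normal
segments of length $1$ are disjoint and lie in $D$. Write
$1-tk_i=(1-t)+t(1-k_i)$ and drop the terms of degree two or more in the
nonnegative numbers $1-k_i$. This gives
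\[
|D|\ge\int_{\partial D}\int_0^1\prod_i(1-tk_i)\,dt\,d\mathcal H^{n-1}
\ge\int_{\partial D}\Big(\frac1n+\frac{\sum_i(1-k_i)}{n(n-1)}\Big)
d\mathcal H^{n-1}.
\]
With $q=1-\sum_i(1-k_i)$ we conclude that
\[
\int_{\partial D}q\,d\mathcal H^{n-1}\ge n\big(\Per(D)-(n-1)|D|\big)>0 .
\]

Let $K=\prod_ik_i$. Where all $k_i\ge0$ we have $q\le K$. Elsewhere
$q\le\min_ik_i\le-|K|$. For a unit vector $e$, let $N_j(e)$ be the number of
points of $\partial D$ with outer normal $e$ and exactly $j$ negative principal
curvatures. The Gauss map has Jacobian $|K|$, so the area formula shows that
$N_0-N_1-\dots-N_{n-1}$ has positive integral over the sphere. By Sard's theorem
there is an $e$ such that $\pm e$ are regular values and
\[
N_0(e)>N_1(e)+\dots+N_{n-1}(e).
\]

The function $-x\cdot e$ has no critical points in $D$ and is a Morse function
on $\partial D$. By Morse theory for manifolds with boundary~\cite{JR}, its
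sublevel sets in $\overline D$ change only at the boundary critical points where
its gradient points inward, and such a point of index $j$ attaches a $j$-handle.
These are the points counted by $N_j(e)$. Since $D$ is connected,
$N_1\ge N_0-1$. Hence $N_1=N_0-1$ and $N_j=0$ for $j\ge2$. So $\overline D$
consists of balls joined by $1$-handles along a tree, and is a ball.
\end{proof}

\section{Sharpness}\label{sec:sharp}

\emph{The volume in Theorem~\ref{th:key}.} The function $s\mapsto J_r(B_s)$ has
a strict maximum at $s=r$. So~\eqref{eq:key} fails for $T=B_r$ and every smaller
concentric ball $S$.

\medskip\noindent
\emph{The distance.} Let $\Omega=A_r$ with $A$ a segment. Then equality holds
in~\eqref{eq:per} and in~\eqref{eq:dist}, for every $r>0$. Suppose that
$\rho<r<R$ and $\diam A<\ell(r)$, or that $r\le\rho$ and the length is
arbitrary. In both cases $\Per(\Omega)>\lambda|\Omega|$. By~\eqref{eq:chen},
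$\Per(G)>\lambda|G|$ for every $G\subset\Omega$ of positive volume. Since
$\Omega$ is convex, $\Per(\Sigma)\ge\Per(\Sigma\cap\Omega)$ for $\Sigma$ of
finite volume. Hence
\[
E(\Sigma)-E(\emptyset)\ge\Per(\Sigma\cap\Omega)-\lambda|\Sigma\cap\Omega|
+\lambda|\Sigma\setminus\Omega|>0
\]
unless $|\Sigma|=0$. The empty set is the only minimizer.

\medskip\noindent
\emph{The radius for loops.} Let $r<\rho$ and $\Omega=A_r$ with $A$ a large
circle. Put $\lambda'=\frac{n-1}{r}>\lambda$, so that
$\Per(\Omega)=\lambda'|\Omega|$. For the parameter $\lambda'$ no $D_i$ is small,
and Theorem~\ref{th:exact} shows that the least energy is $\lambda'|\Omega|$.
This says that
$\Per(\Sigma)\ge\lambda'(|\Sigma\cap\Omega|-|\Sigma\setminus\Omega|)$ for all
$\Sigma$. With $\lambda$ in place of $\lambda'$ the inequality is strict unless
$|\Sigma|=0$. Again the empty set is the only minimizer.

\medskip\noindent
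\emph{The reach.} Let $r<\rho$. Join two large balls by a long solid cylinder of
radius $r$, and round off the two junctions by rolling a ball of radius $r$
along the outside. The resulting set $\Omega$ has a single edge, of reach $r$.
Cutting out a piece of the cylinder of length $L$ changes the energy by
\[
2\alpha_{n-1}r^{n-1}-\lambda\,\alpha_{n-1}r^{n-2}(\rho-r)L ,
\]
which is negative for large $L$. So $\Omega$ is not a minimizer. Neither is the
empty set, because $\Omega$ contains a ball of radius greater than $R$. If
$n\ge3$ and $r>\frac{n-2}{\lambda}$, the mean curvature of $\partial\Omega$ is
even less than $\lambda$ in absolute value. Thus the bound on the reach cannot
be lowered by assuming Allard's curvature bound as well.

\section{The Case of Deforming Balls}\label{sec:deform}

The last example shows that the curvature bound for a single shape does not
suffice. It does suffice if it holds throughout a deformation that starts from a
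ball.

\begin{thm}\label{th:deform}
Let $(\phi_t)_{0\le t\le1}$ be a smooth family of diffeomorphisms of $\R^n$ with
$\phi_0$ the identity. Suppose that each $K_t=\phi_t(B_\rho)$ has mean curvature
at most $\lambda$. Then Theorem~\ref{th:key}, Corollary~\ref{cor:mu} and cases
(a) and (b) of Theorem~\ref{th:move} hold for $T=\bigcup_tK_t$, with $r=\rho$.
\end{thm}

\begin{proof}
The proof of Theorem~\ref{th:key} used, besides the fact that $T_0$ is a ball,
three properties of the sets $T_j$. We verify them. Let $d_t$ be the signed
distance to $\partial K_t$, positive inside. Given a small $\epsilon>0$, choose
$0=t_0<\dots<t_N=1$ so that $\sup_x|d_t-d_{t_i}|<\epsilon$ for
$t\in[t_i,t_{i+1}]$. Put $T_j=K_{t_0}\cup\dots\cup K_{t_j}$.
\begin{enumerate}
\item[(1)] By compactness there are $\tau,C>0$ such that each $d_t$ is smooth on
$\{|d_t|<\tau\}$ and satisfies
$-\Delta d_t=\sum_ik_i/(1-d_tk_i)\le\lambda+C|d_t|$ there~\cite[\S14.6]{GT}. In
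Lemma~\ref{lem:step} use a field $z$ with $|z|\le1$ that equals $-\nabla d_t$ on
$\{|d_t|\le\epsilon\}$. This gives
\[
\Per(G\cup K_t)\le\Per(G)+(\lambda+C\epsilon)|K_t\setminus G|
\quad\text{if }G\supset\{d_t\ge\epsilon\}.
\]
Since $K_{t_i}\supset\{d_{t_{i+1}}\ge\epsilon\}$, we obtain~\eqref{eq:roll} with
$\lambda+C\epsilon$ in place of $\frac{n-1}{r-\epsilon}$.
\item[(2)] The set $T_{j+1}\setminus T_j$ lies in $\{0<d_{t_{j+1}}<\epsilon\}$,
which has volume $O(\epsilon)$.
\item[(3)] The set $T_N$ contains $\{\max_td_t\ge\epsilon\}$, so
$|T\setminus T_N|\to0$.
\end{enumerate}
Theorem~\ref{th:key} follows as before. The other statements were deduced from
it using only that $T$ contains a ball of radius $r$.
\end{proof}

\section{Discussion}\label{sec:disc}

Vixie's proof~\cite{V} applies the isoperimetric inequality to $\Sigma\cap B$
for a fixed ball $B$. Nothing is known about the volume of this set, so one gets
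only $\Per(\Sigma\cap B)-\lambda|\Sigma\cap B|\ge0$. The ball must then be large
enough that $\Per(B)-\lambda|B|\le0$. The proof of Theorem~\ref{th:key} makes
the same comparison, but the motion lets us choose the volume. This accounts for
the two radii: $R$ is the positive zero of $s\mapsto\Per(B_s)-\lambda|B_s|$, and
$\rho$ is the point where this function is largest.

A test on the ratio of perimeter to area appears in the work of Duval, Aujol and
Gousseau~\cite{DAG}. They show that for convex planar data the minimizer is
given by a morphological opening followed by this test. Allard~\cite{A2} also
computes minimizers for convex planar data and for some unions of two convex
sets. In $\R^n$, the convex sets that minimize $\Per-\lambda|\cdot|$ among their
subsets were characterized by Alter, Caselles and Chambolle~\cite{ACC}. For a
nonconvex $C^2$ domain, Chan and Esedo\={g}lu~\cite{CE} showed that the data is
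its own minimizer when $\lambda$ is large, and by~\cite{V} it is enough that the
reach be at least $n/\lambda$. Theorem~\ref{th:exact} covers the whole range of
reaches for which every edge must be kept or erased whole. By~\cite{MV} it also
gives the flat norm of $\partial\Omega$ in that range, as a piecewise linear
function of $\lambda$.

The results closest to Section~\ref{sec:tracks} concern Cheeger sets. For Jordan
domains in the plane, criterion~\eqref{eq:chen} goes back to Chen's work on
capillary surfaces~\cite{Chen} and is proved in general by Saracco~\cite{Sar}.
His proof rests on the structure theorems of Leonardi, Neumayer and
Saracco~\cite{LNS} and of Leonardi and Saracco~\cite{LS}. These authors first
find a disk inside the minimizer, by an extension of the Pestov--Ionin theorem,
and then roll it. The first step is special to simply connected planar sets.
Theorem~\ref{th:key} avoids it, so Corollary~\ref{cor:mu} has no restriction on
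dimension or topology. The planar theorems also show that the maximal minimizer
is a union of disks. That statement fails for $n\ge3$, and we prove nothing of
the kind.

In higher dimensions, Krej\v{c}i\v{r}\'ik, Leonardi and Vlachopulos~\cite{KLV}
proved~\eqref{eq:chen} for embedded tubes around smooth closed curves, using a
calibration by moving hemispheres; see~\cite{Vla} for space forms. These tubes
satisfy $r=(n-1)|T|/\Per(T)$, so in $\R^n$ their Cheeger constant is a special
case of Corollary~\ref{cor:mu}. We know of no earlier form of Chen's criterion
for general nonconvex sets in dimension three or more.

Two questions remain. The proof of Lemma~\ref{lem:loop} needs a loop of infinite
order, while Step 3 above suggests that $J_r(A_r)\le0$ whenever $A$ cannot be
contracted to a point inside $A_r$. We do not know whether this is true. We also
do not know the least reach for which an analog of Theorem~\ref{th:exact} holds
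for the flat norm in higher codimension.

\begin{thebibliography}{99}

\bibitem{A1} W. K. Allard, Total variation regularization for image denoising,
I. Geometric theory, \emph{SIAM J. Math. Anal.} 39 (2007), 1150--1190.

\bibitem{A2} W. K. Allard, Total variation regularization for image denoising,
II. Examples, \emph{SIAM J. Imaging Sci.} 1 (2008), 400--417; III. Examples,
\emph{ibid.} 2 (2009), 532--568.

\bibitem{ACC} F. Alter, V. Caselles and A. Chambolle, A characterization of
convex calibrable sets in $\R^N$, \emph{Math. Ann.} 332 (2005), 329--366.

\bibitem{CE} T. F. Chan and S. Esedo\={g}lu, Aspects of total variation
regularized $L^1$ function approximation, \emph{SIAM J. Appl. Math.} 65 (2005),
1817--1837.

\bibitem{Chen} J.-T. Chen, On the existence of capillary free surfaces in the
absence of gravity, \emph{Pacific J. Math.} 88 (1980), 323--361.

\bibitem{CL} S.-S. Chern and R. K. Lashof, On the total curvature of immersed
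manifolds, \emph{Amer. J. Math.} 79 (1957), 306--318.

\bibitem{CDT} R. Chernov, K. Drach and K. Tatarko, A sausage body is a unique
solution for a reverse isoperimetric problem, \emph{Adv. Math.} 353 (2019),
431--445.

\bibitem{DAG} V. Duval, J.-F. Aujol and Y. Gousseau, The TVL1 model: a geometric
point of view, \emph{Multiscale Model. Simul.} 8 (2009), 154--189.

\bibitem{Fed} H. Federer, Curvature measures, \emph{Trans. Amer. Math. Soc.} 93
(1959), 418--491.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential
Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{JR} A. Jankowski and R. Rubinsztein, Functions with non-degenerate
critical points on manifolds with boundary, \emph{Comment. Math. Prace Mat.} 16
(1972), 99--112.

\bibitem{KLV} D. Krej\v{c}i\v{r}\'ik, G. P. Leonardi and P. Vlachopulos, The
Cheeger constant of curved tubes, \emph{Arch. Math.} 112 (2019), 429--436.

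\bibitem{LNS} G. P. Leonardi, R. Neumayer and G. Saracco, The Cheeger constant
of a Jordan domain without necks, \emph{Calc. Var. Partial Differential
Equations} 56 (2017), article 164.

\bibitem{LP} G. P. Leonardi and A. Pratelli, On the Cheeger sets in strips and
non-convex domains, \emph{Calc. Var. Partial Differential Equations} 55 (2016),
article 15.

\bibitem{LS} G. P. Leonardi and G. Saracco, Minimizers of the prescribed
curvature functional in a Jordan domain with no necks, \emph{ESAIM Control
Optim. Calc. Var.} 26 (2020), article 76.

\bibitem{Mag} F. Maggi, \emph{Sets of Finite Perimeter and Geometric Variational
Problems}, Cambridge University Press, 2012.

\bibitem{MV} S. P. Morgan and K. R. Vixie, $L^1$TV computes the flat norm for
boundaries, \emph{Abstr. Appl. Anal.} (2007), arXiv:math/0612287.

\bibitem{Rud} W. Rudin, \emph{Real and Complex Analysis}, 3rd ed., McGraw-Hill,
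1987.

\bibitem{Sar} G. Saracco, A sufficient criterion to determine planar
self-Cheeger sets, \emph{J. Convex Anal.} 28 (2021), arXiv:1906.12101.

\bibitem{V} K. R. Vixie, Some properties of minimizers for the
Chan-Esedo\={g}lu $L^1$TV functional, arXiv:0710.3980 (2007).

\bibitem{Vla} P. Vlachopulos, The Cheeger constant of curved tubes in real space
forms, arXiv:2608.18176 (2026).

\end{thebibliography}

\end{document}
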